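# Tight Revision Bounds for Approximating Reflective Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution to the grain of truth problem by Leike, Taylor, and Fallenstein is effective in the sense that an anytime algorithm converges to a reflective oracle. We determine how often such an algorithm has to reverse its answers. For queries about a fixed machine on inputs of length $\ell$, deterministic algorithms need $2^{\Theta(2^\ell)}$ reversals in the worst case, whichever reflective oracle they converge to. Randomized algorithms, whose limit may depend on their coins, save one exponential. For computable $g\geq1$, they can achieve $O(2^\ell g(\ell))$ expected reversals for every machine if and only if $\sum_\ell 1/g(\ell)$ converges. The same lower bounds hold for exact Nash equilibria of certain computable two-agent environments. Finally, consider binary actions and rewards with geometric discounting. Deterministically approximating a nearly Bayes-optimal policy over the reflective class, under any prior of full support, takes an average of $2^{4^{t-o(t)}}$ reversals on histories of length $t$, for infinitely many $t$. For AIXI, $O(t)$ reversals suffice.

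## 1 INTRODUCTION

Suppose several Bayesian agents share an environment and try to predict one another. They succeed if each prior gives positive weight to the others' actual policies, that is, if it contains a *grain of truth* [KL93]. Leike, Taylor, and Fallenstein [LTF16] obtain a large class with this property from *reflective oracles* [FTC15], which answer questions about machines that call the same oracle. They also show that some reflective oracle is limit computable. Their algorithm searches a tree of partial oracles, and when it backtracks it may withdraw answers that it has already given.

Each answer settles eventually, but how often is it withdrawn first? As an example, take the halting problem. We can say "no" until the program halts, so a single reversal is enough. For a nearly optimal action of AIXI after $t$ time steps, $O(t)$ reversals are enough (Example 14). A reflective oracle need not solve the halting problem [LTF16, Sec. 2.3], so one might hope that a better search, or a better choice of oracle, is similarly stable.

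We show that this is impossible, and we find the best that can be done (Table 1). Deterministic algorithms reverse their answers doubly exponentially often in the length of the query. Randomization removes one exponential. The attainable randomized bounds are characterized by a convergence condition: $2^\ell\ell\log^2\ell$ is attainable and $2^\ell\ell\log\ell$ is not.

| Object approximated | Deterministic | Randomized, in expectation |
|---|---|---|
| Reflective oracle, input length $\ell$ | $2^{\Theta(2^\ell)}$ | $O(2^\ell g(\ell))$ iff $\sum 1/g(\ell)<\infty$ |
| Exact Nash equilibrium, on $2^\ell$ designated histories of length $\ell+1$ | $2^{\Theta(2^\ell)}$ | $O(2^\ell g(\ell))$ iff $\sum 1/g(\ell)<\infty$ |
| Nearly optimal reflective Bayesian policy, history length $t$ | $2^{4^{t\pm o(t)}}$ | $4^{t\pm o(t)}$ |
| Nearly optimal AIXI policy | $O(t)$ | $O(t)$ |

*Table 1: Reversals per query. The first two rows are worst cases over machines and computable environments, and $g$ is computable. The last two rows assume binary actions and rewards and geometric discounting. The lower bounds in the third row hold for infinitely many $t$.*

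Section 2 states the results for oracles, and Sections 3 and 4 prove them. Section 5 shows that the cost remains if we only want the actions of a Bayesian agent over the reflective class, even with a constant tolerance and a freely chosen prior. Section 6 gives lower bounds for Nash equilibria. These apply to every anytime algorithm, whether or not it uses reflective oracles.

Wyeth et al. [WHLT25] extend limit computability to a stricter kind of oracle and to larger alphabets, and Kusum [Kus26] studies the resulting predictors. We know of no earlier lower bound on the number of revisions for reflective oracles, and of no randomized algorithm for approximating them. Counting changes is a familiar theme in computability theory [FHM+15], and our deterministic upper bound is the classical leftmost-path argument (see [JS72]). That randomization can reduce mind changes is known from inductive inference [FBP91].

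The proofs borrow several ideas. Our randomized algorithm uses a nested logit distribution [McF78], which is related to multiscale entropies on trees [BCLL19]. The matching lower bound adapts the recursive race with escape prices of Bubeck, Coester, and Rabani [BCR23]. To stop the oracle from hedging through its random answers, we use a fixed point construction of Brattka et al. [BLMP19], implemented with arithmetic gates in the style of [DGP09].

## 2 REVERSALS

### 2.1 Preliminaries

We write $\epsilon$ for the empty string and $|x|$ for the length of $x$. A *query* is a triple $(T,x,p)$ of a probabilistic oracle machine, a binary string, and a rational number. An *oracle* $O$ assigns to each query the probability $O(T,x,p)$ of answering 1. Separate calls are answered independently. Let $\lambda_T^O(a\mid x)$ be the probability that $T$ outputs $a$ on input $x$ with oracle $O$.

**Definition 1 (Reflective Oracle [LTF16]).** An oracle $O$ is *reflective* iff $O(T,x,p)=1$ whenever $\lambda_T^O(1\mid x)>p$, and $O(T,x,p)=0$ whenever $\lambda_T^O(0\mid x)>1-p$.

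Let $Q$ be an effectively numbered countable set, whose elements we also call queries. A set $F\subseteq[0,1]^Q$ is *effectively closed* iff its complement is a recursively enumerable union of basic open sets with rational endpoints. We use the term in the same way for products of finite sets.

The reflective oracles form a nonempty set [FTC15]. This set is effectively closed. Indeed, $\lambda_T^O(a\mid x)$ is the supremum over $s$ of the probability of output $a$ within $s$ steps, and that probability is a computable polynomial in finitely many values of $O$. So a violation of Definition 1 is an effectively open condition.

### 2.2 Definition

**Definition 2 (Anytime Algorithm, Reversal).** Consider a Turing machine without oracle that runs forever and prints pairs $(q,r)$ with $q\in Q$ and rational $r\in[0,1]$. Let $\phi_s(q)$ be the last value printed for $q$ within $s$ steps, or 0 if there is none. The machine is an *anytime algorithm for* $F\subseteq[0,1]^Q$ iff $\phi_s$ converges pointwise to an element of $F$. A *randomized* anytime algorithm may flip coins and has to do so almost surely. Its limit may depend on the coins.

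The *rounded answer* $\hat\phi_s(q)$ is 1 if $\phi_s(q)\geq2/3$, is 0 if $\phi_s(q)\leq1/3$, and otherwise keeps its previous value. A *reversal* is a change of the rounded answer, and $\operatorname{rev}(q)$ is the number of reversals on $q$.

The *variation* on $q$ is $\operatorname{var}(q):=\sum_s|\phi_{s+1}(q)-\phi_s(q)|$. We have $\operatorname{rev}(q)\leq3\operatorname{var}(q)$, and convergence implies that $\operatorname{rev}(q)$ is finite.

### 2.3 Bounds for Reflective Oracles

Our lower bounds hold for the average

$$R_T(\ell):=2^{-\ell}\sum_{|x|=\ell}\operatorname{rev}(T,x,1/2).$$

In the next two theorems, "algorithm" means an anytime algorithm for the set of reflective oracles.

**Theorem 3 (Deterministic Approximation).**

(a) There is a deterministic algorithm such that for all $T$ and $p$ there is a constant $c$ with $\operatorname{rev}(T,x,p)\leq2^{c2^{|x|}}$ for all $x$.

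(b) There is a machine $T$ such that every deterministic algorithm has $R_T(\ell)\geq2^{2^{\ell-6}}$ for all but finitely many $\ell$.

**Theorem 4 (Randomized Approximation).** Let $g:\mathbb N\to\{1,2,\ldots\}$ be computable.

(a) If $\sum_\ell1/g(\ell)<\infty$, there is a randomized algorithm such that for all $T$ and $p$ there is a constant $c$ with $\mathbb E[\operatorname{var}(T,x,p)]\leq c\,2^{|x|}g(|x|)$ for all $x$.

(b) If $\sum_\ell1/g(\ell)=\infty$, there is a machine $T$ such that every randomized algorithm has

$$\sup_\ell\frac{\mathbb E[R_T(\ell)]}{2^\ell g(\ell)}=\infty.$$

## 3 UPPER BOUNDS

### 3.1 Effectively Closed Sets

Both upper bounds are instances of a general statement. Its second part says that we may choose a prior over the queries and then pay, on each query, the reciprocal of its weight.

**Theorem 5 (Approximating a Closed Set).** Let $F\subseteq[0,1]^Q$ be nonempty and effectively closed.

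(a) For every computable enumeration $q_1,q_2,\ldots$ of $Q$, there is a deterministic anytime algorithm for $F$ with $\operatorname{rev}(q_n)\leq8^n$ for all $n$.

(b) For all computable positive rational weights with $\sum_qw(q)\leq1$, there is a randomized anytime algorithm for $F$ with $\mathbb E[\operatorname{var}(q)]\leq7/w(q)$ for all $q$.

*Proof of Theorems 3(a) and 4(a).* Let $i\geq1$ be the index of the pair $(T,p)$. For Theorem 3(a), order the queries by the length of the string $1^i0x$. For Theorem 4(a), take $w(T,x,p)$ to be a small rational multiple of $2^{-i-|x|}/g(|x|)$. ∎

### 3.2 Proof of Theorem 5

Represent each coordinate by a binary expansion, and number the digit positions $(q,j)$, $j\geq1$, computably. The digit sequences representing elements of $F$ form an effectively closed set. Hence they are the infinite paths through a computable sequence of nonempty sets $S_m\subseteq\{0,1\}^m$ with $S_{m+1}\subseteq S_m\times\{0,1\}$.

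At stage $m$ our algorithms choose $X_m\in S_m$, pad it with zeros, and print the finitely many values that have changed. If each digit changes finitely often, the limit lies in $F$.

For (a), put the first two digits of $q_1,\ldots,q_n$ among the first $3n$ positions, and let $X_m$ be the lexicographically least element of $S_m$. The padded sequences are lexicographically nondecreasing, so their first $3n$ digits change fewer than $8^n$ times. Two numbers with the same first two digits differ by at most $1/4$. Each reversal on $q_n$ therefore requires a new such change.

For (b), give digit $(q,j)$ the *exponent* $j(j+1)/w(q)$. The reciprocals of all exponents sum to at most 1. Given a nonempty $S\subseteq\{0,1\}^m$, sort its coordinates so that their exponents satisfy $p_1\leq\dots\leq p_m$, breaking ties by position number. Let $Z_S(v)$ be the indicator of $v\in S$ for $|v|=m$. For $|v|=k-1<m$ define

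$$Z_S(v):=\left(\frac{Z_S(v0)^{p_k}+Z_S(v1)^{p_k}}2\right)^{1/p_k},
\qquad
\mu_S(b\mid v):=\frac{Z_S(vb)^{p_k}}{2Z_S(v)^{p_k}},$$

the latter when $Z_S(v)>0$. These conditionals define a distribution $\mu_S$ on $S$. Following the prefixes of any element of $S$ gives

$$1\geq Z_S(\epsilon)\geq2^{-\sum_k1/p_k}\geq1/2.\tag{1}$$

The next lemma shows that this single potential controls all coordinates at once.

**Lemma 6.** Let $\emptyset\neq S'\subseteq S$. The marginals of $\mu_S$ and $\mu_{S'}$ on the first $k$ sorted coordinates have total variation distance at most $p_k\ln\big(Z_S(\epsilon)/Z_{S'}(\epsilon)\big)$.

*Proof.* Consider only strings with $\mu_S(v)>0$, and put $\rho(v):=Z_{S'}(v)/Z_S(v)\leq1$ and $p_0:=0$. If $|v|=k$ and $\rho(v)>0$, then

$$\frac{\mu_{S'}(v)}{\mu_S(v)}
=\rho(v)^{p_k}\prod_{i=0}^{k-1}\rho(v_{1:i})^{p_i-p_{i+1}}
\geq\rho(v)^{p_k}.$$

The inequality between the outer terms also holds if $\rho(v)=0$. So the distance is at most $1-\sum_{|v|=k}\mu_S(v)\rho(v)^{p_k}$.

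For $|v|=i-1<k$, the definitions give $\sum_b\mu_S(b\mid v)\rho(vb)^{p_i}=\rho(v)^{p_i}$. Since $p_k\geq p_i$, Jensen's inequality gives $\sum_b\mu_S(b\mid v)\rho(vb)^{p_k}\geq\rho(v)^{p_k}$. By iteration, the distance is at most $1-\rho(\epsilon)^{p_k}\leq-p_k\ln\rho(\epsilon)$. ∎

One coupling attains these distances for all $k$ simultaneously. Visit the strings $v$ in order of decreasing length. At $v$, pair off as much as possible of the unpaired $\mu_S$-mass and $\mu_{S'}$-mass below $v$, in lexicographic order. The total mass paired below $v$ is then $\min\{\mu_S(v),\mu_{S'}(v)\}$, as required. The construction uses only sums, differences, and minima of computable reals. Hence, given a sample from $\mu_S$, we can sample its partner with a procedure that halts almost surely.

The algorithm maintains $X_m\sim\mu_{S_m}$. To advance, it first appends a fair bit. At an unconstrained coordinate both children have the same value of $Z$, wherever that coordinate falls in the sorted order. So the result has distribution $\mu_{S_m\times\{0,1\}}$, and the potential is unchanged. The algorithm then uses the coupling to obtain $X_{m+1}\sim\mu_{S_{m+1}}$.

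The bounds of Lemma 6 telescope. By (1), a digit with exponent $p$ changes at most $p\ln2$ times in expectation after it is appended. In particular, almost surely all digits settle. Moreover,

$$\mathbb E[\operatorname{var}(q)]
\leq\sum_{j\geq1}2^{-j}\left(1+\frac{j(j+1)\ln2}{w(q)}\right)
=1+\frac{8\ln2}{w(q)}\leq\frac7{w(q)}.\qquad∎$$

## 4 LOWER BOUNDS

### 4.1 Encoding Closed Sets

An oracle that is asked to choose among several options may answer with a mixture, and a mixture can be adjusted gradually. We first construct queries on which the oracle has to make a definite choice.

A *message of level* $\ell$ is a string of $2^\ell$ bits. Fix a computable code that maps each such message $Y$ to a table $\operatorname{Enc}(Y):\{0,1\}^{\ell+3}\to\{0,1\}$, such that distinct codewords differ in more than a quarter of their entries. Greedy selection provides one: for $N=2^{\ell+3}$, Hoeffding's inequality shows that a Hamming ball of radius $N/4$ covers at most a fraction $e^{-N/8}$ of all tables.

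A *target* is a nonempty effectively closed set $P$ of sequences $X=(X^0,X^1,\ldots)$, where $X^\ell$ is a message of level $\ell$.

**Definition 7 (Encoding a Target).** Let $z=(z_x)_{x\in\{0,1\}^*}$ have entries in $[0,1]$. Track $i\in\{0,1\}$ is *valid* iff there is an $X\in P$ with $z_{0iy}=\operatorname{Enc}(X^\ell)(y)$ for all $\ell$ and all $y\in\{0,1\}^{\ell+3}$. We say that $z$ *encodes* $P$ iff track 0 is valid when $z_\epsilon<1$, and track 1 is valid when $z_\epsilon>0$.

A *system* is a computable family of rational affine forms $L_x$, $x\in\{0,1\}^*$, each in finitely many variables. A *solution* satisfies $z_x=\operatorname{clip}(L_x(z))$ for all $x$, where $\operatorname{clip}(r):=\min\{1,\max\{0,r\}\}$. For $z$ with entries in $[0,1]$, this equation is equivalent to

$$L_x(z)>z_x\Rightarrow z_x=1
\qquad\text{and}\qquad
L_x(z)<z_x\Rightarrow z_x=0.\tag{2}$$

**Lemma 8.** For every target $P$ there is a system all of whose solutions encode $P$.

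*Proof.* We use the following theorem of Miller [Mil02] (see [BLMP19, Sec. 4]): every nonempty, connected, effectively closed subset of $[0,1]^3$ is the fixed point set of a computable continuous map $f:[0,1]^3\to[0,1]^3$.

Concatenate the messages of $X\in P$ into a bit sequence $b_1b_2\ldots$ and map it to $\sum_n2b_n3^{-n}$. The image $B\subseteq[0,1]$ is effectively closed. Following [BLMP19], apply the theorem to

$$(B\times[0,1]\times\{0\})\cup(B\times B\times[0,1])\cup([0,1]\times B\times\{1\}).$$

This set is path connected: we can change the second coordinate on the bottom face, change the first on the top face, and travel between the faces over any point of $B\times B$. A fixed point $u$ of the resulting map $f$ has $u_1\in B$ if $u_3<1$, and $u_2\in B$ if $u_3>0$.

We first write equations whose right-hand sides are *expressions*, built from finitely many variables by rational affine maps, maxima, and minima. Put $u_3:=z_\epsilon$. The variables $u_1,u_2$ and all other auxiliary variables receive names beginning with 1, in order of creation. For $i\leq3$ and $j\geq1$, compute an expression $f_{ij}$ that is uniformly within $2^{-j}$ of $f_i$. Impose

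$$u_i=v_{i1},\qquad
v_{ij}=\min\big\{f_{ij}(u)+2^{-j},\ \max\{f_{ij}(u)-2^{-j},\ v_{i,j+1}\}\big\}.$$

The second equation projects $v_{i,j+1}$ onto an interval of length $2^{1-j}$ that contains $f_i(u)$. Its right-hand side therefore lies in $[0,1]$, and

$$|v_{i1}-f_i(u)|\leq|v_{ij}-f_i(u)|\leq2^{1-j}\quad\text{for all }j.$$

Hence $u=f(u)$.

The bit $\operatorname{Enc}(X^\ell)(y)$ depends on a fixed number of the $b_n$. It is thus constant on each of the disjoint intervals at some finite stage of the Cantor set construction. Interpolate linearly across the gaps, and set $z_{0iy}$ equal to this function of $u_{i+1}$, for $i=0,1$. Set unused variables to 0. Every solution of these equations in $[0,1]$ encodes $P$.

Finally, give each subexpression its own variable, rescaled affinely into $[0,1]$. For $a,b\in[0,1]$ we have $\max\{a,b\}=a+\operatorname{clip}(b-a)$ and $\min\{a,b\}=a-\operatorname{clip}(a-b)$. This turns the equations into a system. ∎

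**Lemma 9.** For every system there is a machine $T$ such that $z_x:=O(T,x,1/2)$ is a solution for every reflective oracle $O$.

*Proof.* By the recursion theorem, $T$ may refer to itself. On input $x$ it computes a rational $\kappa>0$ such that $\kappa|L_x(z)-z_x|\leq1/2$ on the unit cube. For $y=x$ and for each variable $y$ of $L_x$, it queries $(T,y,1/2)$ and gets a bit $b_y$. It outputs 1 with probability $1/2+\kappa(L_x(b)-b_x)$, and 0 otherwise. By linearity,

$$\lambda_T^O(1\mid x)=1-\lambda_T^O(0\mid x)=1/2+\kappa(L_x(z)-z_x).$$

Definition 1 now gives (2). ∎

A *guesser* is a total computable function that produces a message $Y_s^\ell$ of level $\ell$ from $\ell$, $s$, and the first $s$ coin flips. It *follows* $P$ iff almost surely each sequence $(Y^\ell_s)_s$ settles and the final messages form an element of $P$. Let $\operatorname{ch}(\ell)$ be the number of changes in $(Y_s^\ell)_s$.

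**Lemma 10.** Let $(q_x)_{x\in\{0,1\}^*}$ be a computable family of queries. Suppose that the limits $z_x=\lim_s\phi_s(q_x)$ of an anytime algorithm almost surely encode $P$. Put $R(\ell):=2^{-\ell}\sum_{|x|=\ell}\operatorname{rev}(q_x)$. Then some guesser follows $P$ with

$$\operatorname{ch}(\ell)\leq R(0)+2+16R(\ell+5)\quad\text{for all }\ell.$$

The guesser is deterministic if the algorithm is.

*Proof.* For each track $i$ and level $\ell$, store a message, initially all zeros. Whenever the table $(\hat\phi_s(q_{0iy}))_{|y|=\ell+3}$ equals a codeword, store the corresponding message. Output the message of track $\hat\phi_s(q_\epsilon)$.

If the finally selected track is 0, then $z_\epsilon\leq2/3$. If it is 1, then $z_\epsilon\geq1/3$. In both cases the track is valid, so the guesser follows $P$.

The selected track changes $R(0)$ times. On each track, every change of the stored message after the first requires more than $2^{\ell+1}$ new reversals. The two tables together have at most $2^{\ell+5}R(\ell+5)$ reversals. ∎

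### 4.2 Proof of Theorem 3(b)

For each $\ell$, run the first $\ell$ programs as deterministic guessers. For each of them, delete the first $M_\ell:=\lfloor2^{2^\ell}/(\ell+1)\rfloor$ distinct messages of level $\ell$ that it produces. Some message survives, so the sequences of surviving messages form a target $P$. A deterministic guesser that follows $P$ has $\operatorname{ch}(\ell)\geq M_\ell$ for all large $\ell$.

Take $T$ from Lemmas 8 and 9. By Lemma 10, every deterministic algorithm has

$$R_T(\ell+5)\geq\frac{M_\ell-R_T(0)-2}{16}\geq2^{2^{\ell-1}}$$

for all large $\ell$. ∎

### 4.3 A Race on Many Levels

By Theorem 5(b), a single level can force only $O(2^\ell)$ expected changes on a randomized guesser. To get the convergence condition we have to attack many levels together.

Fix a sufficiently large absolute constant $\ell_0$. A *block* consists of levels $\ell_0\leq\ell_1<\dots<\ell_K$ and powers of two $a_k\in[1/(2\ell_k^2),1]$ with the following two properties, where $n_k:=2^{\ell_k}$:

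- the *prices* $d_k:=a_k^2/n_k$ are strictly decreasing, and
- the *weight* $A:=\sum_ka_k$ is at most $\ell_1$.

On $\Omega:=\prod_k\{0,1\}^{n_k}$, let the distance $\operatorname{dist}(x,y)$ of distinct points be $d_k$ for the least $k$ with $x^k\neq y^k$. A *player* starts at any point of $\Omega$ and is shown a random decreasing sequence of sets. After each set it has to move to a point of that set, paying the distance moved. It sees all coins flipped so far.

**Lemma 11 (Race).** From a block one can compute a random decreasing sequence of nonempty subsets of $\Omega$, using boundedly many sets and coin flips, on which every player pays at least $A^2/1000$ in expectation.

*Proof.* Put

$$A_k:=\sum_{j\geq k}a_j,\qquad
\theta_k:=\frac{A_k}{a_k}\in[1,2\ell_k^3],\qquad
\tau_k:=\frac{A_k^2}{72d_k}=\frac{\theta_k^2n_k}{72}.$$

Let $J$ be the least index with $\theta_J<6$. It exists because $\theta_K=1$. For $k<J$ put $m_k:=\lfloor\theta_k^2/36\rfloor\geq1$ and $\beta_k:=2d_k/d_{k+1}$. The prices are powers of two, so $\beta_k$ is an integer and $\beta_k\geq4$.

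*Construction.* For now, let each coordinate be an infinite bit sequence. We define a process $\Pi_k$ on the coordinates $k,\ldots,K$ by downward induction from $J$. It consists of infinitely many *steps*, each of which shows finitely many sets. Steps are grouped into *rounds*.

Round $i$ of $\Pi_J$ is a single step. It flips a coin and requires bit $i$ of coordinate $J$ to equal the outcome. Coordinates beyond $J$ are never constrained.

For $k<J$, a round of $\Pi_k$ has $m_k$ steps. At the start of round $i$ the current set is $[u]\times S$. Here $[u]$ is the set of extensions of a string $u$ of length $i-1$, and $S$ is the current set of a run of $\Pi_{k+1}$, initially one that has made no steps. Make two copies of this run, which continue with independent coins. With $S^0,S^1$ denoting their current sets, $\Pi_k$ shows

$$([u0]\times S^0)\cup([u1]\times S^1).$$

A step flips a coin $b$ and advances copy $b$ by $\beta_k$ steps. The last step of the round ends by discarding the copy that was advanced more often, together with its half of $[u]$. In a tie, copy 1 is discarded.

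*Each step is expensive.* We claim that, conditionally on the past, a player in the current set pays at least $d_k/4$ in expectation during a step of $\Pi_k$. This holds even if it may *quit* at any moment for the price $d_k$, and even if it has additional information independent of the future coins.

For $k=J$, the player's bit is wrong with probability $1/2$, and then it pays $d_J$.

For $k<J$, the copy containing the player is chosen with probability $1/2$. Condition on this event. Changing coordinate $k$ costs $d_k$, so we may treat it as quitting. The player faces $\beta_k$ steps of $\Pi_{k+1}$. If it quits during one of them, charge $d_{k+1}$ to that step and $d_{k+1}/4$ to each later one. The quitting price covers these charges because

$$d_{k+1}+\beta_kd_{k+1}/4=d_{k+1}+d_k/2\leq d_k.$$

By induction, each of the $\beta_k$ steps costs or is charged at least $d_{k+1}/4$ in expectation. Their total is at least $d_k/2$, which proves the claim.

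*The process rarely leaves $\Omega$.* A run *overflows* if it, or any run of some $\Pi_j$ inside it, begins more rounds than the corresponding coordinate of $\Omega$ has bits. Rounds inherited by a copy count towards this number. Let $\delta_k$ be the probability that $\Pi_k$ overflows within $\lfloor\tau_k\rfloor$ steps.

We have $\delta_J=0$ because $\tau_J<n_J$. Let $k<J$, and drop the index $k$ from $m,n,\theta,\tau$. Since $\tau\leq mn$, the run begins at most $n$ rounds and creates at most $2n$ copies. It completes $r:=\lfloor\tau/m\rfloor\geq n/2$ rounds.

Let $\Lambda_i\in[0,m]$ be the absolute difference between the numbers of times the two copies are chosen in round $i$. These variables are independent. From $\mathbb E\Lambda_i^2=m$, $\mathbb E\Lambda_i^4\leq3m^2$, and Hölder's inequality we get $\mathbb E\Lambda_i\geq\sqrt{m/3}$. By Hoeffding's inequality, the event

$$\sum_{i\leq r}\Lambda_i\geq r\sqrt m/2\tag{3}$$

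fails with probability at most $\exp(-r/(100m))\leq\exp(-2^{\ell_k}/(200\ell_k^6))$.

The survivor of round $i$ advances by $(d_k/d_{k+1})(m-\Lambda_i)$ steps in that round. Any copy advances by at most $2m\,d_k/d_{k+1}$ steps in one round. We have $\sqrt m\leq\theta/6$. We also have $2m\leq\tau/\theta$, because $4\theta\leq8\ell_k^3\leq n$. So on the event (3), the number of steps of any copy, including inherited steps, is at most

$$\frac{d_k}{d_{k+1}}\left(\tau\Big(1-\frac1{2\sqrt m}\Big)+2m\right)
\leq\frac{d_k}{d_{k+1}}\,\tau\Big(1-\frac2\theta\Big)
\leq\frac{d_k}{d_{k+1}}\,\tau\Big(1-\frac1\theta\Big)^2=\tau_{k+1}.$$

Which copies survive, and how far they advance, depends only on the coins that $\Pi_k$ itself flips. Given these coins, each copy together with its inherited part is an ordinary run of $\Pi_{k+1}$ of fixed length. Hence

$$\delta_k\leq\exp\big(-2^{\ell_k}/(200\ell_k^6)\big)+2n_k\delta_{k+1}.$$

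Since $\prod_{j<k}2n_j\leq2^{\ell_k^2}$, for large $\ell_0$ we obtain

$$\delta_1\leq\sum_{\ell\geq\ell_0}2^{\ell^2}\exp\big(-2^\ell/(200\ell^6)\big)\leq1/10.$$

*Conclusion.* Run $\Pi_1$ for $\lfloor\tau_1\rfloor\geq\tau_1/2$ steps, and stop early if an overflow is about to occur. The sets shown depend only on the bits present in $\Omega$. A player for this sequence can play $\Pi_1$ by quitting at the overflow. Charge it $d_1$ for that step and $d_1/4$ for each later step. These charges total at most $\lfloor\tau_1\rfloor d_1$. So the player's own expected cost is at least

$$\lfloor\tau_1\rfloor d_1\left(\frac14-\frac1{10}\right)\geq\frac{A^2}{960}.\qquad∎$$

### 4.4 Proof of Theorem 4(b)

A target has to be effectively closed, so we replace the coins of the race by a computable adversary.

**Lemma 12.** Given a block and a program $e$, one can uniformly enumerate deletions from $\Omega$ that leave a nonempty set and have the following property. If $e$ is a guesser and $Y_s:=(Y_s^{\ell_1},\ldots,Y_s^{\ell_K})$ almost surely settles on a point that is never deleted, then

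$$\sum_kd_k\,\mathbb E[\operatorname{ch}(\ell_k)]\geq A^2/1000-1.$$

*Proof.* View the race as a finite tree with rational transition probabilities. Each node $\sigma$ carries the set $S_\sigma$ last shown, and the root carries $\Omega$. Put $W(\sigma,y):=0$ at the leaves, and recursively

$$U(\sigma,y):=\min_{y'\in S_\sigma}\big(\operatorname{dist}(y,y')+W(\sigma,y')\big),
\qquad
W(\sigma,y):=\mathbb E_{\sigma'}[U(\sigma',y)],$$

where $\sigma'$ is a random child of $\sigma$. Then $W$ is the optimal expected remaining cost. By Lemma 11 it is at least $A^2/1000$ at the root. Let $H$ be the depth of the tree and let $M\geq1$ be a rational bound on $U$.

Start at the root $\sigma_0$ with $s_0:=0$. Given $s_i$ and a node $\sigma_i$ that is not a leaf, compute the distribution of $Y_{s_i}$. By averaging, there is a child $\sigma_{i+1}$ with

$$\mathbb E[U(\sigma_{i+1},Y_{s_i})]\geq\mathbb E[W(\sigma_i,Y_{s_i})].$$

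Choose the first such child and delete everything outside $S_{\sigma_{i+1}}$. Then search for $s_{i+1}>s_i$ with $\Pr[Y_{s_{i+1}}\notin S_{\sigma_{i+1}}]\leq1/(MH)$. If some computation or search does not terminate, the deletions simply end and a nonempty set remains.

Under the hypothesis of the lemma all searches terminate, and

$$\mathbb E\big[\operatorname{dist}(Y_{s_i},Y_{s_{i+1}})+W(\sigma_{i+1},Y_{s_{i+1}})\big]
\geq\mathbb E[W(\sigma_i,Y_{s_i})]-1/H.$$

Sum over $i$, and note that the distances add up to at most $\sum_kd_k\operatorname{ch}(\ell_k)$. ∎

Now suppose $\sum1/g(\ell)=\infty$. Let $a(\ell)$ be the largest power of two that is at most $1/g(\ell+5)$, and put $d(\ell):=a(\ell)^22^{-\ell}$. Call $\ell$ *usable* iff $g(\ell+5)\leq\ell^2$. The sum of $a(\ell)$ over the other levels converges, so the sum over the usable levels diverges.

We assign a block to each pair $(e,C)$ of a program and a positive integer, one pair after another. Put $A_0:=1000(C+1)$. Start above $\ell_0$, above $4A_0+1$, and above all levels considered earlier. List usable levels until their values $a(\ell)$ first sum to at least $4A_0$. Keep a level $\ell$ iff $d(\ell)>d(\ell')$ for all later $\ell'$ in the list.

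Every listed $\ell$ has a kept $\ell'\geq\ell$ with $d(\ell)\leq d(\ell')$, that is, $a(\ell)\leq2^{-(\ell'-\ell)/2}a(\ell')$. Since $\sum_{i\geq0}2^{-i/2}<4$, the kept levels form a block of weight $A\in[A_0,4A_0+1]$.

Apply Lemma 12 to this block and $e$. The blocks are disjoint, so the message sequences that survive in all blocks form a target $P$. Take $T$ from Lemmas 8 and 9.

Suppose that $\mathbb E[R_T(\ell)]/(2^\ell g(\ell))$ is bounded for some algorithm. By Lemma 10, there are a guesser $e$ following $P$ and an integer $C$ such that

$$\mathbb E[\operatorname{ch}(\ell)]\leq C2^\ell g(\ell+5)\leq C2^\ell/a(\ell)\quad\text{for all }\ell.$$

On the block of $(e,C)$, Lemma 12 gives

$$A^2/1000-1\leq\sum_kd_k\,Cn_k/a_k=CA.$$

This contradicts $A\geq1000(C+1)$. ∎

## 5 REFLECTIVE BAYESIAN AGENTS

### 5.1 Nearly Optimal Policies

An agent only needs its actions, so it might be able to ignore the unstable queries. We show that it cannot.

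In this section actions and rewards are binary and there are no observations, so there are $4^t$ histories of length $t$. Discounting is geometric with a rational factor $\gamma\in(0,1)$. As in [LTF16], $V^\pi_\nu(h)\in[0,1]$ is the normalized value of policy $\pi$ in environment $\nu$ after history $h$, and $V^*_\nu$ is the optimal value. The class $\mathcal M^O_{\rm refl}$ consists of the environments sampled by machines with oracle $O$, completed to probability measures. Completion does not affect a machine that almost surely produces an output.

We identify a policy with its probabilities of action 1. Call $\pi$ a *reflective Bayes policy* iff there are a reflective oracle $O$ and an environment $\xi$ that multiplicatively dominates every member of $\mathcal M^O_{\rm refl}$, such that

$$V^*_\xi(h)-V^\pi_\xi(h)\leq(1-\gamma)/4\quad\text{for all }h.\tag{4}$$

This allows the completed mixtures of [LTF16], as well as the mixture for any prior of full support, computable or not. Let $\bar R(t)$ be the average of $\operatorname{rev}(h)$ over the histories of length $t$.

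**Theorem 13 (Approximating a Bayesian Agent).** Consider anytime algorithms for the set of reflective Bayes policies, and let $\delta>0$.

(a) Every deterministic algorithm has $\bar R(t)\geq2^{4^{(1-\delta)t}}$ for infinitely many $t$. Some deterministic algorithm has $\bar R(t)\leq2^{O(4^t)}$.

(b) Every randomized algorithm has $\mathbb E[\bar R(t)]\geq4^{(1-\delta)t}$ for infinitely many $t$. Some randomized algorithm has $\mathbb E[\bar R(t)]=O(t^24^t)$.

Without reflection, the same tolerance is far cheaper.

**Example 14 (AIXI).** Let $\xi$ be the usual universal mixture of lower semicomputable environments, with the recursive value function. Write $\xi(h)$ for the probability of the percepts of $h$ given its actions. The quantity $\xi(h)V^*_\xi(ha)$ is lower semicomputable, since it is built from nonnegative lower semicomputable terms by sums and maxima (compare [LH15]). For $h$ of length $t$ it lies in $[c2^{-t},1]$ for a rational constant $c>0$, because $\xi$ dominates the environment with fair coin rewards.

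Approximate this quantity from below for both actions, starting at $c2^{-t}$. Switch actions only when the other estimate exceeds $1+\eta$ times the estimate of the current action. This causes $O((t+1)/\eta)$ reversals. The final action loses at most $\eta$ in optimal value, so the final policy loses at most $\eta/(1-\gamma)$. With $\eta=(1-\gamma)^2/4$ it satisfies (4).

### 5.2 Proof of Theorem 13

*Upper bounds.* Give the $i$th machine prior weight $2^{-i}$. The construction in [LTF16, Sec. 3.2–3.3] yields a machine $T$, whose code does not depend on $O$, such that $h\mapsto O(T,h,1/2)$ is Bayes-optimal. A history of length $t$ has $2t$ bits. Apply Theorem 3(a), and Theorem 4(a) with $g(\ell)=(\ell+1)^2$.

*Test environments.* Let $t_1:=2$ and $t_{j+1}:=2^{4^{t_j}}$. *Test* $j$ takes place in time step $t_j+1$. Its *question* $x$ is the preceding history with the $j-1$ earlier test steps removed. Define $\ell_j$ by $\ell_j+3=2(t_j-j+1)=|x|$.

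For a message sequence $X$, the environment $\mu_X$ gives fair coin rewards outside the tests. At test $j$ it gives reward 1 iff the action equals $\operatorname{Enc}(X^{\ell_j})(x)$.

A *context* for test $j$ consists of the earlier messages $X^{\ell_1},\ldots,X^{\ell_{j-1}}$ and the earlier test actions. For $j>1$ it has at most $4^{t_{j-1}}$ bits, so there are at most $t_j$ contexts. A context $I$ and a question $x$ determine a history $h_I(x)$ of length $t_j$.

Fix an algorithm and a test $j$. Write $t:=t_j$, and let $N:=4^{t-j+1}$ be the number of questions. For a message $Y$ of level $\ell_j$ put

$$D_s(Y):=\min_I\frac1N\,\big|\{x:\hat\phi_s(h_I(x))\neq\operatorname{Enc}(Y)(x)\}\big|.$$

Call $Y$ *near* at step $s$ iff $D_s(Y)\leq1/16$, and *far* iff $D_s(Y)>1/8$. By the distance of the code, at most $t$ messages are not far at any one step. If a message is far at one step and near at a later one, then at least $N/16$ reversals occur in between on histories of length $t$.

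*The target.* Computably assign infinitely many tests to each deterministic program and to each randomized program. At level $\ell_j$ begin with all $2^{N/8}$ messages, and simulate the assigned program.

- If it is deterministic, wait for a step at which some survivor is near. If at most $t$ messages survive, stop. Otherwise delete those that are not far at this step, and repeat.
- If it is randomized, wait for a step at which some survivor is near with probability at least $3/4$. Let $S$ be the set of survivors. If $|S|<4t$, stop. Otherwise keep $\lfloor|S|/(4t)\rfloor$ survivors, chosen so that with probability at least $3/4$ all of them are far at this step, and repeat.

In the second case a uniformly random subset of this size fails with probability at most $1/4$. So a suitable subset exists, and we can find it by exhaustive search. Leave all other levels unconstrained. The surviving sequences form a target $P$.

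*The waiting ends.* Let $\pi$ be a reflective Bayes policy, witnessed by $O$ and $\xi$. By Lemmas 8 and 9, there is an $X\in P$ whose codewords can be read from deterministic answers of $O$ on one fixed track. Hence $\mu_X\in\mathcal M^O_{\rm refl}$, and $\xi$ dominates $\mu_X$.

Let histories $h$ be generated by uniformly random actions in $\mu_X$. The Blackwell–Dubins theorem [BD62] states that absolute continuity makes the total variation distance between the conditional distributions of the future tend to 0 almost surely. Call this distance $\Delta(h)$ for $\mu_X$ and $\xi$ under random actions. Under any other policy, the distance over the next $H$ steps is at most $2^H\Delta(h)$. Therefore

$$|V^*_\xi(ha)-V^*_{\mu_X}(ha)|\leq2^H\Delta(h)+\gamma^H\quad\text{for all }H,$$

and the left-hand side tends to 0 almost surely for both actions $a$.

At a test, the correct action is better by exactly $1-\gamma$ in $\mu_X$. So with probability tending to 1 as $j\to\infty$, it is better by at least $\frac78(1-\gamma)$ in $\xi$. On such a history, (4) implies that $\pi$ takes the wrong action with probability at most $2/7<1/3$. The rounded answer of an algorithm converging to $\pi$ then settles on the correct action.

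The question and the earlier test actions are independent and uniform. Averaging over those actions shows that, for all large $j$, the message $X^{\ell_j}$ is near at all sufficiently late steps. This message is never deleted.

Thus for a deterministic algorithm every wait ends at all large tests assigned to it. For a randomized algorithm the preceding conclusion holds almost surely. Hence the probability that some permanent survivor of level $\ell_j$ is near at all late steps tends to 1 as $j\to\infty$. Once it exceeds $3/4$, every wait ends as well.

*Counting.* In the deterministic case there are at least $2^{N/8}/t-1$ rounds of deletion, each followed by $N/16$ reversals. In the randomized case each round keeps at least a fraction $1/(8t)$ of the survivors. So there are at least $N/(8\log_2(8t))-1$ rounds, each followed by $N/16$ reversals with probability at least $1/2$. We obtain, respectively,

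$$\bar R(t)\geq\frac N{16\cdot4^t}\left(\frac{2^{N/8}}t-1\right),
\qquad
\mathbb E[\bar R(t)]\geq\frac N{32\cdot4^t}\left(\frac N{8\log_2(8t)}-1\right).$$

Since $j=o(t_j)$, we have $N=4^{t-o(t)}$, and both lower bounds follow. ∎

## 6 MULTI-AGENT ENVIRONMENTS

Reflective oracles yield limit computable equilibria of computable multi-agent environments [LTF16, Sec. 4.2]. We now show that no other route to exact equilibria avoids our lower bounds.

Consider two agents with binary actions, binary rewards, private observations in $\{0,1,\#\}$, and a rational geometric discount factor $\gamma\in(0,1)$. A query is a pair of an agent and one of its histories, and a policy profile assigns to it the probability of action 1. A profile is a *Nash equilibrium* iff no agent can increase its value at the empty history by changing its policy.

For a binary string $x$, let $h_x$ be the history of length $|x|+1$ with observations $x\#$, all actions 0, and all rewards 1. Let $q_x$ be the query for agent 1 at $h_x$, and let $R(\ell)$ be the average of $\operatorname{rev}(q_x)$ over $|x|=\ell$.

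**Theorem 15 (Approximating a Nash Equilibrium).** Let $g:\mathbb N\to\{1,2,\ldots\}$ be computable. Consider anytime algorithms for the set of Nash equilibria of a known computable environment.

(a) Every such environment has a deterministic algorithm with $R(\ell)\leq2^{O(2^\ell)}$. In some environment, every deterministic algorithm has $R(\ell)\geq2^{2^{\ell-6}}$ for all large $\ell$.

(b) Every such environment has a randomized algorithm with $\sup_\ell\mathbb E[R(\ell)]/(2^\ell g(\ell))<\infty$ if and only if $\sum_\ell1/g(\ell)<\infty$.

*Proof.* Values are computable continuous functions of the profile. A profile fails to be an equilibrium iff some agent gains from a deterministic policy that always plays 0 after some finite time. So the equilibria form an effectively closed set. It is nonempty, since it contains every limit point of equilibria of the truncated games (see [FL83]). The upper bounds follow from Theorem 5 by reserving half of the enumeration, or half of the weight, for the queries $q_x$.

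For the lower bounds we need an analogue of Lemma 9: for every system, an environment in whose equilibria $z_x:=\pi_1(1\mid h_x)$ is a solution. Sections 4.2 and 4.4 then apply unchanged. Write

$$L_x(z)-z_x=c_x+\sum_yc_{xy}z_y.$$

Each agent independently observes uniform symbols from $\{0,1,\#\}$ until the first $\#$, and only $\#$ afterwards. It thus receives the string $x$ with probability $3^{-|x|-1}$. In its first $|x|+1$ time steps it gets reward 1 iff it plays 0. Its next action is its *answer*.

Suppose agent 1 has string $y$ and answer $a$, and agent 2 has string $x$ and answer $b$. In time step $t:=\max\{|x|,|y|\}+2$, they get reward 1 with the respective probabilities

$$\frac12+\mathbf 1_{x=y}\,a\Big(b-\frac12\Big)
\qquad\text{and}\qquad
\frac12+\kappa_x\,b\,\frac{c_{xy}a+\mathbf 1_{x=y}c_x}{\gamma^t\,3^{-|y|-1}}.$$

For each $x$, only finitely many $y$ give a nonzero numerator. So we can compute a rational $\kappa_x>0$ that keeps the second probability in $[0,1]$. All remaining rewards are 0.

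In an equilibrium each agent almost surely plays 0 until it answers. Otherwise it could gain by doing so while keeping the distribution of its answer given its string. The value of agent 2 is therefore affine in $\pi_2(1\mid h_x)$, and the slope is a positive multiple of $L_x(z)-z_x$. The value of agent 1 is affine in $z_x$, and the slope is a positive multiple of $\pi_2(1\mid h_x)-1/2$.

If $L_x(z)>z_x$, then $\pi_2(1\mid h_x)=1$ and hence $z_x=1$. If $L_x(z)<z_x$, then $\pi_2(1\mid h_x)=0$ and hence $z_x=0$. This is (2). ∎

## 7 DISCUSSION

Nearly optimal policies for AIXI and for the reflective Bayesian agent can both be limit computable. Counting reversals separates them by two exponentials (Theorem 13 and Example 14). For the oracle itself, no deterministic algorithm improves on a suitably ordered leftmost-path search by more than a constant factor in the exponent, in the worst case (Theorem 3). Randomization does improve on it, up to the limit given by Theorem 4.

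These results have restrictions. Reversals measure the stability of an approximation, and our upper bounds say nothing about running time. The randomized algorithm converges to a random oracle, so agents who need a common oracle have to share a run. Theorem 15 concerns exact equilibria; for fixed $\varepsilon>0$, truncating the game gives a computable $\varepsilon$-equilibrium at the empty history. Theorem 13 averages over all histories, including those the agent would not generate itself. We leave open whether similar bounds hold for policies that are only required to be asymptotically optimal in the reflective class.

## A LIST OF NOTATION

| Symbol | Meaning |
|---|---|
| $O$, $T$ | an oracle; a probabilistic oracle machine |
| $\phi_s(q)$, $\hat\phi_s(q)$ | the answer to $q$ after $s$ computation steps; its rounding |
| $\operatorname{rev}(q)$, $\operatorname{var}(q)$ | the number of reversals on $q$; the variation on $q$ |
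| $R_T$, $R$, $\bar R$ | average reversals over inputs or histories of one length |
| $Z_S$, $\mu_S$ | the potential of a finite set $S$; the associated distribution |
| $P$, $X^\ell$ | a target; a message of $2^\ell$ bits |
| $\operatorname{Enc}$ | the error-correcting code |
| $L_x$ | an affine form of a system |
| $\operatorname{ch}(\ell)$ | the number of changes of a guesser at level $\ell$ |
| $d_k$, $A$ | the prices of a block; its weight |
| $\Pi_k$ | the race on coordinates $k,\ldots,K$ |
| $\gamma$, $\xi$ | the discount factor; a dominating environment |
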